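# Autocorrelation sets the cost of causal discovery in large nonlinear time series datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery methods for large time series datasets avoid an exhaustive search by assuming faithfulness, and they treat autocorrelation as a nuisance. We show that autocorrelation can replace faithfulness, and we determine how much of it is needed. Consider $N$ discrete-valued series with arbitrary nonlinear, time-lagged mechanisms. Suppose each series has at most $D$ neighbours, of which at most $\lambda$ are expected to change in one time step. Links of any fixed minimal strength can then be recovered from one trajectory of length $O(\log N)$ in time $N^{O(1+\lambda)}$, against $N^{\Theta(D)}$ for exhaustive search. No stationarity, mixing rate or reversibility is assumed. The exponent is optimal up to a constant factor. This holds unconditionally for methods that examine a bounded number of series at a time, and for all algorithms if sparse noisy parity is hard.

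## Introduction

How can we find the drivers of a variable among thousands of candidates when they act only jointly? Does it help or hurt that the data are autocorrelated?

The PCMCI method of Runge et al. [1] selects a few conditions for each variable and then tests every link given the selected past of both its ends. The method is fast because it discards a candidate once a low-dimensional test finds no association. This step is justified by *faithfulness* [2], as are the corresponding steps of its successors [3,4]. Faithfulness fails for simple nonlinear mechanisms such as an exclusive-or. Better conditional independence tests [5] do not remove the problem, since one must still decide which variables to test together. Weaker versions of faithfulness admit interactions of small fixed order [6].

For independent samples the obstacle is believed to be fundamental. Finding $k$ drivers among $N$ includes the sparse noisy parity problem, which is conjectured to need time $N^{\Omega(k)}$ [7,8].

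Temporal dependence is known to help for particular dynamics. Bshouty et al. [9] learn Boolean functions whose inputs perform a random walk or are independently resampled. Building on Bresler, Gamarnik and Shah [10], Gaitonde, Moitra and Mossel [11] learn higher-order Markov random fields from Glauber dynamics in nearly quadratic time (see also [12]). In these results the inputs do not interact, or they update one at a time under a reversible rule. In a time series graph, many variables change in the same step under unknown mechanisms with delays and feedback.

We determine the cost of causal discovery in this general setting. It is governed by the expected number of a variable's neighbours that change in one step. To our knowledge, neither the upper nor the lower bound was known.

## Causal discovery

### Motivating example

Let $X^1,\dots,X^d$, with $d\ge2$, be independent stationary series of signs, each switching with probability $\varepsilon$ per step. Let $\sigma_t$ be their product. A target $Y$ switches at time $t$ with probability $\varepsilon(2+\sigma_{t-1})/4$. Each single value $X^i_{t-\tau}$ is independent of $Y$, so the condition selection of PCMCI discards all drivers in its first pass. At $\varepsilon=1/2$ this is the noisy parity problem.

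For $\varepsilon<1/2$ the drivers leave a trace. Given that $X^1$ does not switch at time $t-1$, the switch indicators of $Y$ at $t-1$ and $t$ have covariance $(\varepsilon/4)^2(1-2\varepsilon)^{d-1}$. Given that $X^1$ switches, the sign is reversed. As in the momentary conditional independence (MCI) test of [1], the informative event is the driver's departure from its own past.

Interacting drivers can erase this trace, and series that are not drivers can imitate it. A general method has to handle both effects.

### Setting

The series $X^1,\dots,X^N$ take values in $\mathbb Z_q$. Given the past $\mathcal F_{t-1}$, the variables at time $t$ are independent, and $X^j_t$ has law $p_j(\cdot\mid\mathcal P(X^j_t))$. The parents $\mathcal P(X^j_t)$ lie at lags $1,\dots,\tau_{\max}$ and by convention include $X^j_{t-1}$. The mechanisms do not vary in time, and the initial values are arbitrary. A *switch* is an event $X^j_t\ne X^j_{t-1}$.

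**(A1) Autocorrelation.** There are $\varepsilon_j\in[\varepsilon_*,1/2]$ and $\Lambda\ge2$ such that, for all parent values, $X^j$ switches with probability at most $\varepsilon_j$ and moves to each other value with probability at least $\varepsilon_j/\Lambda$.

**(A2) Sparsity.** Call two distinct series *neighbours* if one drives the other or both drive a third, at any lags. Each set of neighbours $\mathrm{nb}(j)$ satisfies
$$|\mathrm{nb}(j)|\le D,\qquad \sum_{k\in \mathrm{nb}(j)}\varepsilon_k\le\lambda .$$
We call $\lambda$ the *activity*. If all $\varepsilon_k$ equal $\varepsilon$, one can take $\lambda=\varepsilon D$.

**Definition 1 (Strength and effect).** Consider a link $X^i_{t-\tau}\to X^j_t$ with $i\neq j$. Let $M_t(a,b)$ be the conditional probability that its ends equal $(a,b)$, given all other nodes of the time series graph. Let
$$Q_t=\max_{a\ne a',\,b\ne b'}\frac{|M_t(a,b)M_t(a',b')-M_t(a,b')M_t(a',b)|}{M_t(a,b)M_t(a',b')+M_t(a,b')M_t(a',b)}$$
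be the largest Yule coefficient of this table. The *strength* of the link is the average of $Q_t^2$ along the observed trajectory (Sect. S1.1). A parent has *effect* at least $\gamma$ if changing it alone can change some probability $p_j(b\mid\cdot)$ by at least $\gamma$.

Factors of $M_t$ that contain only one end of the link cancel in $Q_t$. So if the ends have no common child, $Q_t$ depends only on the mechanism $p_j$, and it is nonzero in every context in which the parent matters. This covers all links when $\tau_{\max}=1$. In that case a lower bound on the MCI causal strength of [1] implies one on the mean of $Q_t^2$ (Sect. S2.4). If the ends do share a child, positive strength also asks that the child's factor not cancel the link in this one table.

### Sieve approach

The method combines three ideas.

1. **Matched blocks.** Suppose the surroundings of a link repeat in four consecutive time blocks. A contrast between the blocks then measures $Q_t^2$, so effects of opposite sign cannot cancel. The driver's part of the contrast is orthogonal to every function of the other series. Matching periods to eliminate unknown effects comes from panel data analysis [13], and related short-window statistics appear in [10–12].

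2. **Sieve.** We do not know which series form the surroundings, but few of them switch. Truncated inclusion–exclusion, as in Brun's sieve and in [14], approximates the event "none of them switches" by terms involving only $O(1+\lambda)$ series each.

3. **Greedy selection.** We predict the target's part of the contrast from all such terms, using the boosting argument of [15]. By orthogonality, the search cannot stop before it has used every strong driver. As in [16], superfluous series are pruned afterwards.

## Results

### Causal discovery without faithfulness

**Theorem 1 (Upper bound).** *Fix $q,\tau_{\max},\Lambda,D,\lambda,\varepsilon_*$ and $\kappa,\gamma\in(0,1]$. There are a constant $C$, depending only on these parameters, and an integer*
$$w\le C_0\,(q+\log\Lambda)\big(\lambda\tau_{\max}+\log(2/\kappa)\big),$$
*with $C_0$ universal, such that the following holds. Assume (A1) and (A2), and observe one trajectory of length $T\ge C\log(N/\alpha)$. Algorithms S1 and S2 run in time $CTN^{w}$. With probability at least $1-\alpha$, for every $j$:*

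*(i) The selected set $S_j$ has at most $C$ series and contains every series with a link of strength at least $\kappa$ into $X^j$.*

*(ii) If all links from other series into $X^j$ have strength at least $\kappa$, and all parents other than $X^j_{t-1}$ have effect at least $\gamma$, then $\widehat{\mathcal P}(X^j_t)=\mathcal P(X^j_t)$.*

*If $\lambda$ is below a positive constant depending only on $q,\tau_{\max},\Lambda,\kappa$, then $w=2$.*

The exponent does not involve $D$. A mechanism may combine any number of slowly varying drivers, with no lower-order effects at all.

### The exponent is optimal

In the *$k$-sparse noisy parity problem* one must identify a set $H$ of $k$ coordinates. Each sample is a uniform vector $\beta\in\{\pm1\}^{N'}$ together with the label $\prod_{l\in H}\beta_l$, flipped with probability $1/4$.

**Theorem 2 (Lower bound).** *Let $\varepsilon\le1/2$, $m=\lceil2\pi/\varepsilon\rceil$, $1\le k\le N'$ and $N=mN'+1$. There is a family of binary lag-one processes satisfying (A1) and (A2), with all $\varepsilon_j=\varepsilon$, $\Lambda=4$, $D=km$ and $\lambda=\varepsilon D\le7k$. Each has a target $Y$ whose links from other series have effect $\varepsilon/2$. With probability at least $1-2De^{-cT}$ these links all have strength at least $1/10$, where $c>0$ is universal and $T\ge30$. Moreover:*

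*(i) Suppose a procedure adaptively requests exact joint laws, over all times, of at most $h$ series each, where $k\le h\le N'$. To find the parents of $Y$ with probability $1/2$ throughout the family, it needs at least $\frac12(N'/h)^k-1$ requests.*

*(ii) Any algorithm that finds the parents of $Y$ from a trajectory of length $T$ solves $k$-sparse noisy parity on $N'$ bits from $T+1$ samples, with additional time $O_\varepsilon(NT)$.*

Fix $q=2$, $\tau_{\max}=1$, $\Lambda=4$ and $\kappa=1/10$. The two theorems show that the best exponent of $N$ is
$$\Theta(1+\varepsilon D),$$
uniformly in $\varepsilon$ and $D$. This is unconditional for the procedures in (i), which include all constraint-based methods with bounded conditioning sets. For arbitrary algorithms it holds under the sparse noisy parity conjecture.

### Hidden variables and hubs

At low activity, Causal Sufficiency and the bound on the number of children can both be dropped.

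**Theorem 3 (Pairwise discovery).** *Let $\tau_{\max}=1$. Assume (A1) for a finite system of which only $N$ series are observed. Suppose that for each series, the $\varepsilon_k$ of its other parents sum to at most $\lambda_{\rm in}$. There are $c=c(q,\Lambda,\kappa)>0$ and $C=C(q,\Lambda,\kappa,\varepsilon_*)$ such that the following holds if $\lambda_{\rm in}\le c$ and $T\ge C\log(N/\alpha)$. With probability at least $1-\alpha$, a bivariate test reports every link of strength at least $\kappa$ between observed series, and reports no absent link.*

## Discussion and conclusion

Autocorrelation is usually counted as a loss, because it lowers the effective sample size and distorts null distributions. For finding nonlinear drivers it is a resource. The search exponent falls from the number of neighbours to the number of neighbours that change per step. The gain has a definite limit: by Theorem 2, about $2\pi/\varepsilon$ strongly autocorrelated series can jointly emit a perfectly white signal.

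The results concern scaling in $N$. Our constants are far too large for applications, and the algorithms take the model parameters as inputs. We assume finite alphabets and no contemporaneous effects. Some dependence of the exponent on $\kappa$ is unavoidable when $\tau_{\max}\ge2$ (Sect. S2.2).

Two questions remain open. One is whether Theorem 1 holds with the activity of the parents alone, as Theorem 3 does. The other is the analogous law for continuous-valued autoregressions.

## Materials and Methods

The Supplementary Material contains the algorithms and all proofs. No numerical experiments are used.

---

# Supplementary Material

## S1 Causal discovery

### S1.1 Windows and features

Put $L=\tau_{\max}$ and $W=3L+1$. The data are $X_0,\dots,X_T$. For $0\le s<n:=T-4W+2$, *window* $s$ consists of the times $s,\dots,s+4W-1$. It is cut into four *blocks* of length $W$. For a function $h$ of a window, define
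$$\widehat E\,h=\frac1n\sum_s h(\text{window }s),\qquad \bar E\,h=\frac1n\sum_s E[h(\text{window }s)\mid\mathcal F_s].$$
The strength of a link is $n^{-1}\sum_sQ_{s+2L}^2$, which we write as $\widehat E[Q^2]$.

Within window $s$, let $\Delta^k_o=X^k_{s+o}-X^k_s\in\mathbb Z_q$. Let $R_k$ indicate that series $k$ switches at one of the offsets $1,\dots,4W-1$. The *probes* of a target $j$ are
$$y_l=\Delta^j_{(l-1)W+2L},\qquad l=1,\dots,4 .$$
For $b\ne b'$, let $\chi_{bb'}$ equal $1$ at $(b,b')$, $-1$ at $(b',b)$, and $0$ elsewhere. The target's contrast is
$$F_{bb'}=\chi_{bb'}(y_1,y_2)\,\chi_{bb'}(y_3,y_4).$$

The parameters of the method are as follows.

| Parameter | Value |
|---|---|
| $\mu$ | $8\lambda W$ |
| $K$ | least integer $K\ge0$ with $\mu^{K+1}/(K+1)!\le\kappa/4$ |
| $\nu$ | $7K+16$ |
| $\theta$ | $\kappa\, e^{-2q\mu}\Lambda^{-\nu}/(4q^4)$ |
| $r$ | least integer $r\ge0$ with $\mu^{r+1}/(r+1)!\le\theta/4$ |
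| $\delta$ | $\theta\,\varepsilon_*^{\nu}(2D)^{-r}$ |
| $w$ | $K+r+2$ |

A *feature* for target $j$ is a function
$$g=\prod_{k\in J}\mathbf 1\{\Delta^k=z^k\}\prod_{k\in A}R_k ,$$
where $j\in J$, $|J|\le K+2$, $|A|\le r$ and $A\cap J=\emptyset$. The $z^k$ are prescribed paths. For $k=j$ the four probes are left out of the comparison, so no feature depends on them. The set $\mathcal D_j$ of features has size at most $q^{4W(K+2)}N^{w-1}$.

### S1.2 Algorithms

**Algorithm S1 (Selection for target $j$).** Start with $S_j=\{j\}$. For each $b\ne b'$, put $F=F_{bb'}$ and $f=0$, and repeat:

1. Find $g\in\mathcal D_j$ and a sign $\zeta$ with $\zeta\,\widehat E\big[|F|(F-f)g\big]\ge\delta$. If there is none, go to the next pair $(b,b')$.
2. Replace $f$ by $f+\zeta\delta g$, clipped to $[-1,1]$.
3. Add the series occurring in $g$ to $S_j$.

**Algorithm S2 (Pruning for target $j$).** Let $d=(D+1)L$. Consider sets of nodes at lags $1,\dots,L$ from the series in $S_j$.

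1. For each set $V$ with $|V|\le2d$, compute the frequency $\hat p(b\mid z)$ of $X^j_t=b$ among the times $t=s+L+1$ at which $V$ has configuration $z$. Set it to zero if there are no such times.
2. Call a set $U\ni X^j_{t-1}$ with $|U|\le d$ *sufficient* if $|\hat p(b\mid z)-\hat p(b\mid z')|<\gamma/2$ for all such $V\supseteq U$, all $b$, and all $z,z'$ that agree on $U$.
3. Return a smallest sufficient set as $\widehat{\mathcal P}(X^j_t)$, if one exists.

## S2 Properties of the method

### S2.1 Consistency and computational complexity

The proof of Theorem 1 rests on four lemmas. The first takes the place of a mixing assumption.

**Lemma 1.** *For a fixed function $h$ with $|h|\le1$,*
$$P\big(|\widehat Eh-\bar Eh|\ge x\big)\le2\exp\big(-nx^2/(8W)\big).$$

*Proof.* Let $d_s=h(\text{window }s)-E[h(\text{window }s)\mid\mathcal F_s]$. Along each residue class of $s$ modulo $4W$, these are martingale differences with conditional range at most $2$. Apply Hölder's inequality over the $4W$ classes and Hoeffding's lemma within each. This gives $E\exp(u\sum_sd_s)\le\exp(2Wnu^2)$ for all real $u$. Chernoff's bound finishes the proof. ∎

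For the other three lemmas, fix a link $X^i_{t-\tau}\to X^j_t$ with $i\ne j$, and let $B=\mathrm{nb}(i)\cup\mathrm{nb}(j)$. Then
$$i,j\in B,\qquad |B|\le2D,\qquad 4W\sum_{k\in B}\varepsilon_k\le\mu .$$

Place the ends of the link at offsets $2L-\tau$ and $2L$ of a block. Neither is the first or last position. Every factor $p_k$ that contains one of them involves only series in $B$, and only offsets $0,\dots,3L$ of that block. The table of Definition 1 is proportional to the product of these factors.

For a set $\Sigma$ of pairs (series, time) with times after $s$, write $\varepsilon(\Sigma)=\prod_{(k,t)\in\Sigma}\varepsilon_k$. Conditioning step by step and using (A1) gives
$$P(\text{all pairs in }\Sigma\text{ are switches}\mid\mathcal F_s)\le\varepsilon(\Sigma).\tag{S1}$$
Now prescribe the increments of all series in $B$ throughout the window, and let $\Sigma$ be the resulting set of switches. Since $1-\varepsilon_k\ge e^{-2\varepsilon_k}$, the same argument gives
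$$P(\text{the prescribed increments occur}\mid\mathcal F_s)\ge\varepsilon(\Sigma)\,\Lambda^{-|\Sigma|}e^{-2\mu}.\tag{S2}$$

A *pattern* is a map $\pi:B\times\{0,\dots,W-1\}\to\mathbb Z_q$ with $\pi(\cdot,0)=0$. Consider a block in which the series of $B$ take the values $x+\pi$. For $\mathbf c=(a,a',b,b')$ with $a\ne a'$ and $b\ne b'$, let $Q_{\mathbf c}(x,\pi)$ be the signed Yule coefficient of the link's table in rows $x^i+a,\ x^i+a'$ and columns $x^j+b,\ x^j+b'$.

**Lemma 2 (A quiet pattern).** *If $\bar E[Q^2]\ge\kappa/2$, then there are a pattern $\pi$ with at most $K$ switches and a quadruple $\mathbf c$ such that*
$$\frac1n\sum_sQ_{\mathbf c}(X_s,\pi)^2\ge\frac{\kappa e^{-q\mu}}{4q^4}.$$

*Proof.* By (S1) and a union bound, the first block has more than $K$ switches in $B$ with conditional probability at most $\mu^{K+1}/(K+1)!\le\kappa/4$. Let $\Sigma_\pi$ denote the set of switches of $\pi$. Since $Q^2\le1$, a second use of (S1) gives
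$$\frac\kappa4\le\sum_{\pi:\,|\Sigma_\pi|\le K}\varepsilon(\Sigma_\pi)\sum_{\mathbf c}\frac1n\sum_sQ_{\mathbf c}(X_s,\pi)^2 .$$
There are at most $q^4$ quadruples, and
$$\sum_\pi\varepsilon(\Sigma_\pi)=\prod_{k\in B}\big(1+(q-1)\varepsilon_k\big)^{W-1}\le e^{q\mu}.$$
The claim follows by averaging. ∎

Given $\pi$ and $\mathbf c$, let $J$ consist of $i$, $j$ and the series that switch in $\pi$. The driver's probes are $x_l=\Delta^i_{(l-1)W+2L-\tau}$. Let $I_\pi$ indicate that $\Delta^k_{(l-1)W+o}=\pi(k,o)$ for all $k\in J$, all four blocks $l$ and all offsets $o$, except at the eight probes. Define
$$F=F_{bb'},\qquad G=\chi_{aa'}(x_1,x_2)\,\chi_{aa'}(x_3,x_4)\,I_\pi,\qquad Z=\prod_{k\in B\setminus J}(1-R_k).$$

**Lemma 3 (Matched blocks).** *For every function $f$ of the window that depends on none of the eight probes,*
$$E[FGZ\mid\mathcal F_s]=Q_{\mathbf c}(X_s,\pi)^2\,E\big[|FG|Z\mid\mathcal F_s\big],\qquad E\big[|F|fGZ\mid\mathcal F_s\big]=0 .$$

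*Proof.* Condition also on all nodes of the window other than the probes, in all $N$ series. This fixes $f$, $I_\pi$ and $Z$, and we may assume $I_\pi Z=1$.

No factor $p_k$ contains probes from two blocks. Apart from the probes, the series of $B$ take the same values $X_s+\pi$ in every block. Hence the four pairs $(x_l,y_l)$ are conditionally independent with a common law $M$. Under this law,
$$E[\chi_{aa'}(x_1,x_2)\chi_{bb'}(y_1,y_2)]=2\big(M(a,b)M(a',b')-M(a,b')M(a',b)\big).$$
The mean absolute value of this product is the same expression with a plus sign. Their ratio is $Q_{\mathbf c}(X_s,\pi)$. Blocks 3 and 4 contribute the same ratio, which proves the first identity.

Exchanging $(x_1,y_1)$ with $(x_2,y_2)$ preserves the conditional law and $|F|$, and it reverses the sign of $G$. This proves the second identity. ∎

**Lemma 4 (Sieve).** *Suppose $\bar E[Q^2]\ge\kappa/2$, and take $\pi$ and $\mathbf c$ from Lemma 2. Let $f$ take values in $[-1,1]$ and depend on none of the probes. Then some $g\in\mathcal D_j$ satisfies*
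$$\big|\bar E\big[|F|(F-f)g\big]\big|\ge2\delta .$$

*Proof.* Exactly 16 increment paths of the series in $J$ give $|FG|=1$. They differ by exchanging blocks within series $i$ or within series $j$. These blocks have the same first and last entries, so each series has the same number of switches in all 16 paths. The paths therefore share one value $e$ of $\varepsilon(\Sigma)$.

Each path has at most $4K$ switches from the copies of $\pi$, at most $3K$ at block boundaries, and at most 16 next to probes. The total is at most $\nu$, so $e\ge\varepsilon_*^\nu$. Lemmas 2 and 3, the bound (S2) and $q\ge2$ give
$$\bar E\big[|F|(F-f)GZ\big]=\bar E[FGZ]\ge16\,e\,\Lambda^{-\nu}\exp(-2\mu)\cdot\frac{\kappa \exp(-q\mu)}{4q^4}\ge16\,e\,\theta .$$

Now truncate the expansion of $Z$:
$$Z_r=\sum_{A\subseteq B\setminus J,\ |A|\le r}(-1)^{|A|}\prod_{k\in A}R_k .$$
If no series in $B\setminus J$ switches, then $Z_r=Z=1$. If exactly $u\ge1$ of them switch, then $Z=0$ and $|Z_r|=\binom{u-1}{r}\le\binom u{r+1}$. Hence
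$$|Z-Z_r|\le\sum_{A\subseteq B\setminus J,\ |A|=r+1}\ \prod_{k\in A}R_k .$$
Apply (S1) to the switches of one of the 16 paths together with one switch for each $k\in A$. Summing over the choices gives
$$\bar E\big[|FG|\,|Z-Z_r|\big]\le16\,e\sum_{|A|=r+1}\prod_{k\in A}4W\varepsilon_k\le16\,e\,\frac{\mu^{r+1}}{(r+1)!}\le4\,e\,\theta .$$
Since $|F-f|\le2$, it follows that
$$\bar E\big[|F|(F-f)GZ_r\big]\ge8\,e\,\theta\ge8\,\theta\,\varepsilon_*^\nu .$$
Finally, $GZ_r$ is a signed sum of at most $4(2D)^r$ features. One of them gives at least $2\theta\varepsilon_*^\nu(2D)^{-r}=2\delta$ in absolute value. ∎

The small factor $e$ appears in both the main term and the sieve error. This is why $r$ depends on neither $\varepsilon_*$ nor $D$.

*Proof of Theorem 1.*

**Complexity.** Each update in Algorithm S1 lowers $\widehat E[|F|(F-f)^2]$ by at least $2\delta^2-\delta^2=\delta^2$, and clipping cannot raise it. This quantity starts at no more than 1. So there are at most $\delta^{-2}$ updates for each $(b,b')$, and $|S_j|\le1+q^2w\delta^{-2}$.

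Each update scans $O(N^{w-1})$ features on $n$ windows. Algorithm S2 examines a bounded number of sets. The total time over all targets is $O(TN^w)$.

For integers $u\ge \exp(2)\mu$ we have $\mu^u/u!\le \exp(-u)$. Therefore
$$K\le \exp(2)\mu+\log(4/\kappa),\qquad r\le \exp(2)\mu+\log(4/\theta).$$
Substituting $\theta$ and using $\mu\le32\lambda L$ gives the stated bound on $w$. For small $\lambda$ we have $\mu\le\kappa/4$, so $K=0$. For smaller $\lambda$ we also have $\mu\le\theta/4$, so $r=0$ and $w=2$.

**Selection.** Every $f$ that Algorithm S1 can produce lies in a fixed list of at most $(2|\mathcal D_j|+1)^{\delta^{-2}}$ functions. The logarithm of this number is $O(\log N)$. Apply Lemma 1 and a union bound. For $C$ large, with probability at least $1-\alpha/2$,
$$|\widehat Eh-\bar Eh|<\delta$$
holds for $h=Q^2$ of every link, and for every $h=|F|(F-f)g$ with $f$ in these lists.

On this event, take a link from $i$ to $j$ of strength at least $\kappa$. Then $\bar E[Q^2]\ge\kappa-\delta\ge\kappa/2$. Let $(b,b')$ come from Lemma 2, and let $f$ be the final function of the run for this pair.

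Suppose $i\notin S_j$. Then $f$ depends on none of the eight probes. Lemma 4 yields a feature $g$ with $|\widehat E[|F|(F-f)g]|>\delta$, so the run would not have stopped. This contradiction proves (i).

**Pruning.** Put $\omega=(\varepsilon_*/\Lambda)^{2d}$. By (A1), every configuration $z$ of a set $V$ of at most $2d$ lagged nodes satisfies $\bar E\,\mathbf 1\{V=z\}\ge\omega$. If $V\supseteq\mathcal P(X^j_t)$, then also
$$\bar E\big[\mathbf 1\{V=z\}\big(\mathbf 1\{X^j_t=b\}-p_j(b\mid z)\big)\big]=0 .$$
There are $O(N^{2d+1})$ such functions. For $C$ large, Lemma 1 puts all their empirical means within $\omega\gamma/10$ of their values under $\bar E$, with probability at least $1-\alpha/2$. Then
$$|\hat p(b\mid z)-p_j(b\mid z)|\le\gamma/5\qquad\text{whenever }V\supseteq\mathcal P(X^j_t).$$

Under the hypothesis of (ii), all parents come from series in $S_j$, and there are at most $d$ of them. If $U$ contains all parents, the compared frequencies differ by at most $2\gamma/5$, so $U$ is sufficient. If $U$ misses a parent, take $V=U\cup\mathcal P(X^j_t)$. Two configurations that differ only in that parent then give frequencies at least $3\gamma/5$ apart, so $U$ is not sufficient. The unique smallest sufficient set is therefore $\mathcal P(X^j_t)$. ∎

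### S2.2 Lower bound

The construction uses groups of slow series that jointly emit white noise. For $z\in\{0,1\}^m$ with $|z|$ ones, let
$$\varphi(z)=\sqrt2\,\cos\big(\pi/4+\pi|z|/2\big).$$
Its values are $1,-1,-1,1$ when $|z|\equiv0,1,2,3\pmod4$.

**Lemma 5 (A white signal).** *If $m\ge2\pi/\varepsilon$, there is a lag-one process $Z_t\in\{0,1\}^m$ with conditionally independent coordinates and all switch probabilities in $[\varepsilon/2,\varepsilon]$, such that $E[\varphi(Z_t)\mid Z_{t-1}]=0$.*

*Proof.* From state $z$, let each zero switch with probability $u=\varepsilon/2+x$ and each one with probability $v=\varepsilon-x$. Here $x\in[0,\varepsilon/2]$ will depend on $|z|$. With $\mathrm i=\sqrt{-1}$, the conditional mean of $\varphi$ is
$$\sqrt2\,\mathrm{Re}\Big[\exp\big(\mathrm i(\pi/4+\pi|z|/2)\big)\,(1-u+\mathrm iu)^{m-|z|}\,(1-v-\mathrm iv)^{|z|}\Big].$$
Up to a constant, the argument of the bracket is $(m-|z|)\psi(u)-|z|\psi(v)$, where $\psi(u)=\arctan\frac u{1-u}$. We have
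$$\psi'(u)=\frac1{u^2+(1-u)^2}\ge1 .$$
So the argument increases continuously by at least $m\varepsilon/2\ge\pi$ as $x$ runs over its range. The real part vanishes for some $x$. ∎

In the stationary regime, the $\varphi(Z_t)$ are thus independent uniform signs.

*Proof of Theorem 2.* Take $N'$ independent stationary groups $Z^1,\dots,Z^{N'}$ from Lemma 5. For a set $H$ of $k$ groups, put $\sigma_t=\prod_{l\in H}\varphi(Z^l_t)$. Let $Y_0=0$, and let $Y$ switch at time $t$ with probability $\varepsilon(2+\sigma_{t-1})/4$. Call this law $P_H$. It satisfies (A1) and (A2) with the stated parameters, since $m\varepsilon\le2\pi+1/2<7$. The links into $Y$ have effect $\varepsilon/2$.

**Strength.** Changing one member of a group changes $\varphi$ exactly when the other members have an even sum. Given the previous state, an even sum has probability at least
$$\tfrac12\big(1-(1-\varepsilon)^{m-1}\big)>0.49 .$$
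In that case the odds ratio of the link or its reciprocal is at least 3, so $Q_t\ge1/2$. Thus $\bar E[Q^2]\ge0.12$. Lemma 1 and a union bound over the $D$ links give the claim on strength.

**Part (i).** Let $P_0$ be the law under which $Y$ switches with probability $\varepsilon/2$, independently of the groups. On any finite time range,
$$\frac{dP_H}{dP_0}=\prod_t(1+\sigma_{t-1}\xi_t),$$
where $\xi_t=1/2$ if $Y$ switches at $t$, and $\xi_t=-\varepsilon/(4-2\varepsilon)$ otherwise. Integrating out any one group in $H$ turns this ratio into 1, because that group's signs are independent and uniform. So a request that misses a group of $H$ receives the same answer as under $P_0$.

Draw $H$ uniformly and fix the internal randomness of a procedure that makes at most $R$ requests. Follow its run on the answers from $P_0$. Each request meets all groups of at most $\binom hk$ sets $H$. For every remaining $H$ the run and its output are unchanged. The success probability is therefore at most
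$$\Big(R\tbinom hk+1\Big)\Big/\tbinom{N'}k .$$
Since $\binom{N'}k/\binom hk\ge(N'/h)^k$, part (i) follows.

**Part (ii).** Let $(\beta_t,\ell_t)$, $0\le t\le T$, be parity samples. Draw $Z^l_t$ from the transition law of its group conditioned on $\varphi(Z^l_t)=\beta_{t,l}$. At $t=0$ use the stationary law in the same way. By Lemma 5 this reproduces the law of the groups exactly.

Let $Y$ switch at time $t+1$ with probability $\varepsilon$ if $\ell_t=1$, and never if $\ell_t=-1$. Averaging over the label noise gives the switch probability $\varepsilon(2+\sigma_t)/4$. The trajectory therefore has law $P_H$, and the parents of $Y$ reveal $H$. The simulation uses $O(NT)$ draws from fixed finite distributions. ∎

**Dependence on $\kappa$.** Let $\tau_{\max}=2$. Take independent binary series with constant switch probability $\varepsilon$, and let $U^l_t$ be their switch indicators. Repeat the construction with $\sigma_t=\prod_{l\in H}(U^l_t-\varepsilon)$ and $|H|=D$. The factors are independent and centred, so the proof of (i) applies and forces the exponent $D$, however small $\varepsilon D$ is. These links have small positive mean strength. Hence $\kappa$ cannot be removed from the exponent for the procedures in (i).

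### S2.3 Pairwise discovery

*Proof of Theorem 3.* Here $W=4$, so a window has 15 transitions. For an ordered pair $(i,j)$ and a quadruple $\mathbf c$, define $F$ and $G$ as in Sect. S2.1 with $\pi=0$ and $J=\{i,j\}$. The 16 paths $z$ of these two series with $|FG|=1$ have at most 16 switches each. They share one value $e$ of $\varepsilon(\Sigma)$.

Given $\mathcal F_s$, the probability of $z$ is the mean of $\prod_tp_ip_j$ along $z$. The mean is over the other series, which evolve by their own mechanisms with $z$ held fixed. The product always lies in $[0,e]$. With probability at least $1-30\lambda_{\rm in}$, no other parent of $i$ or $j$ switches. The product then has a fixed value $v(z)\ge2^{-30}\Lambda^{-16}e$. Hence
$$|P(z\mid\mathcal F_s)-v(z)|\le30\lambda_{\rm in}\,e .$$

As a function of the probes, $v$ is proportional to a product of four identical tables. At lag one, only the factor $p_j$ can contain both probes of a block. The calculation of Lemma 3 therefore gives
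$$\sum_zFG\,v(z)=Q_{\mathbf c}(X_s,0)^2\sum_zv(z),$$
with $Q_{\mathbf c}=0$ if the link is absent.

Put $\eta=2^{-31}\kappa\Lambda^{-16}q^{-4}$ and $c=\eta/120$. If the link is absent, then $\bar E[FG]/(16e)\le\eta/4$ for all $\mathbf c$.

Suppose instead that it has strength at least $\kappa$. At lag one, $Q_{s+2}^2=\max_{\mathbf c}Q_{\mathbf c}(X_{s+1},0)^2$. Shifting $s$ by one changes the average by at most $1/n\le\kappa/2$. So some $\mathbf c$ satisfies
$$\frac1n\sum_sQ_{\mathbf c}(X_s,0)^2\ge\frac\kappa{2q^4},$$
and for this $\mathbf c$ we get $\bar E[FG]/(16e)\ge3\eta/4$.

Report the link if $\widehat E[FG]/(16e)>\eta/2$ for some $\mathbf c$. Since $e\ge\varepsilon_*^{16}$, Lemma 1 and a union bound over at most $q^4N^2$ statistics complete the proof. ∎

### S2.4 Causal strength

**Proposition 1.** *For a stationary process with $\tau_{\max}=1$ satisfying (A1), the MCI conditional mutual information of a link from $i$ to $j\ne i$ obeys*
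$$I\big(X^i_{t-1};X^j_t\,\big|\,\mathcal P(X^j_t)\setminus\{X^i_{t-1}\},\ \mathcal P(X^i_{t-1})\big)\le4\Lambda^2\varepsilon_i\varepsilon_j\,E[Q_t^2].$$

*Proof.* Fix the conditions, and let $a_0=X^i_{t-2}$ and $b_0=X^j_{t-1}$. The driver differs from $a_0$ with probability at most $\varepsilon_i$. The mutual information is at most the mean relative entropy of $p_j(\cdot\mid X^i_{t-1})$ from $p_j(\cdot\mid a_0)$. It is therefore at most
$$\varepsilon_i\max_a\chi^2\big(p_j(\cdot\mid a)\,\|\,p_j(\cdot\mid a_0)\big).$$
This $\chi^2$-divergence is the variance of the ratios $\ell_b=p_j(b\mid a)/p_j(b\mid a_0)$ under $p_j(\cdot\mid a_0)$. That variance is at most $\varepsilon_j\max_b(\ell_b-\ell_{b_0})^2$. By (A1) each $\ell_b\le\Lambda$, so Definition 1 gives
$$|\ell_b-\ell_{b_0}|\le Q_t(\ell_b+\ell_{b_0})\le2\Lambda Q_t .$$
Averaging over the conditions proves the claim. ∎

Thus the MCI of a link is at most of order $\varepsilon_i\varepsilon_j$. Any link that reaches a fixed fraction of this order has mean strength bounded away from zero.
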